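\documentclass{article}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\def\bR{\mathbb{R}}
\def\bH{\mathbb{H}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\cU{\mathcal{U}}
\def\E{{\rm E}}
\def\tr{{\rm tr}}
\def\eps{\varepsilon}
\def\hb{\widehat{\beta}}
\def\tb{\widetilde{\beta}}

\begin{document}

\title{Generalized estimating equations under arbitrary feedback:\\ how accurate must the working correlation be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider GEEs whose covariates may depend in any way on earlier clusters. The covariates need only be bounded, with diverging information. Suppose that the working correlation approaches the true one at a rate $a_n$ with $\sum a_n^2/n<\infty$. Then the estimator is strongly consistent at almost every parameter, and its Wald regions have, asymptotically, nominal average coverage and minimal volume. The series condition is sharp, and a nonparametric working correlation satisfies it. In contrast, for a fixed inefficient working correlation, feedback can drive the coverage of the sandwich regions to zero at almost every point of an open set of parameters.
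\end{abstract}

\section{Motivation}

The generalized estimating equations (GEEs) of Liang and Zeger (1986) rest on the principle that a wrong working correlation costs efficiency and nothing else. The estimator remains consistent, and the sandwich variance keeps the confidence regions valid.

Dumitrescu and Schiopu-Kratina (2017), building on Xie and Yang (2003) and Balan et al. (2010), take up this principle for covariates which depend on earlier clusters, as in adaptive experiments and time series. They treat strong consistency under the condition $\lambda_{\min}\ge c\lambda_{\max}^{1/2+\delta}$ on the design matrix, and require no accuracy of the working correlation. Separately, they show that a consistent working correlation yields an asymptotic quasi-score in the sense of Heyde (1997). The purpose of this property is to make confidence regions as small as possible.

Heyde's criterion compares expected information matrices. To turn it into a statement about confidence regions one needs a central limit theorem, and martingale central limit theorems require the random design matrix to stabilize. See Lai and Wei (1982), Shen et al. (2026) for a weaker form of stability, and Dumitrescu and Schiopu-Kratina (2020) for limit laws of GEE estimators. Stability must be checked for each feedback mechanism, and it can fail. We therefore ask which GEEs give consistent estimators and valid, minimal confidence regions under \emph{every} feedback mechanism.

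\section{Our contribution}

Under arbitrary feedback, optimality cannot be separated from consistency and validity. Let $a_n$ be a nonincreasing bound on the error of the working correlation of cluster $n$. The dividing line is
\begin{equation}\label{series}
\sum_{n\ge1}\frac{a_n^2}{n}<\infty .
\end{equation}
Thus an error of order $(\log n)^{-s}$ can always be tolerated if and only if $s>1/2$.

Theorem \ref{consistency} shows that, under \eqref{series} and $\lambda_{\min}\to\infty$, the GEE estimator is strongly consistent at almost every parameter. Its squared error is $O(\log\log\lambda_{\min}/\lambda_{\min})$, as for independent data. The largest eigenvalue enters neither the hypothesis nor the rate. Theorem \ref{sharp} gives the converse: if \eqref{series} fails, even an asymptotic quasi-score can converge to a wrong value at \emph{every} parameter.

Theorem \ref{optimal} shows that, under the same hypotheses, the usual Wald regions have nominal average coverage and are asymptotically the smallest of all confidence regions. No stability is assumed. Corollary \ref{feasible} gives an explicit estimator with these properties, which needs no parametric model for the correlation and no knowledge of the feedback. Theorem \ref{invalid} shows that a fixed working correlation which loses efficiency also loses validity under some feedback, even when the design is well conditioned. This failure differs from the bias found by Pepe and Anderson (1994), since all our estimating functions are exact martingales.

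Our positive results have two qualifications. They allow a null set of parameters, which is unavoidable (Remark \ref{null}). Also, coverage is either averaged against an arbitrary density, however concentrated, or understood as a long-run frequency along one sample path at a fixed parameter.

The closest earlier work concerns likelihood methods. Sternby (1977) introduced the device of a random parameter to prove almost everywhere consistency of least squares with Gaussian noise, and Hu (1998) treated Bayes estimators in nonlinear designs. Average coverage for sequentially designed Gaussian linear models is due to Woodroofe (1989). Du et al. (2025) prove Bernstein--von Mises theorems for bandits, and for Gaussian linear models with $\log\lambda_{\max}=o(\lambda_{\min})$; they leave general parametric models open. The same eigenvalue condition appears in the consistency theorems of Lai and Wei (1982) and Chen et al. (1999). The results of these last three papers are stated at every parameter. We use Sternby's device and Woodroofe's notion of coverage. The new points are the treatment of nonlinear estimating equations with unknown correlation under $\lambda_{\min}\to\infty$ alone, the rate, the threshold \eqref{series} and the converses.

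\section{Model assumptions}

Let $\cT\subset\bR^p$ be an open ball. We write $\beta\in\cT$ for the true parameter and $b\in\overline\cT$ for a generic one; the argument $\beta$ is often omitted. The $\sigma$-field $\cF_0$ contains all external randomness, whose law does not depend on $\beta$, and $\cF_i=\cF_0\vee\sigma(y_1,\ldots,y_i)$. The size $m_i\le m$ of the response $y_i$ and its $m_i\times p$ covariate matrix $X_i$ are $\cF_{i-1}$-measurable. We assume that the Frobenius norms satisfy $\|X_i\|_F\le K$ for a constant $K$. Any such sequence $(X_i)$ is called a \emph{feedback rule}.

The link $\mu$ is infinitely differentiable, with $\mu'>0$. Let $\cU$ be a compact interval containing all coordinates of all $X_ib$. For $u\in\cU^{m_i}$ we apply $\mu$ coordinatewise and put $A(u)={\rm diag}(\mu'(u_j))$. The marginal model is
$$\E_\beta(y_i|\cF_{i-1})=\mu_i(\beta):=\mu(X_i\beta),\qquad \eps_i:=y_i-\mu_i(\beta).$$

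To speak of almost every $\beta$, we must say what is held fixed as $\beta$ varies. We fix the association within clusters, as in Zhao et al. (1992) and Fitzmaurice and Laird (1993). Let $\nu_i$ be an unknown $\cF_{i-1}$-measurable probability measure on $\bR^{m_i}$, with cumulant function $\kappa_i$, and let
$$\nu_{i,u}(dy)=\exp\{\theta_i(u)^Ty-\kappa_i(\theta_i(u))\}\,\nu_i(dy)$$
be its exponential tilt with mean $\mu(u)$. We assume throughout:

\medskip
\noindent$(M)$ For each $u\in\cU^{m_i}$ the tilt exists, with $\theta_i(u)$ interior to the domain of $\kappa_i$. Its covariance satisfies $\Sigma_i(u)\ge cI$, and $\int\|y\|^q\nu_{i,u}(dy)\le C_q$ for all $q\ge1$, with nonrandom positive constants. Under $P_\beta$, the law of $y_i$ given $\cF_{i-1}$ is $\nu_{i,X_i\beta}$.

\begin{remark}{\rm
For binary clusters, with $0<\mu<1$, condition $(M)$ holds by compactness when the cell probabilities of $\nu_i$ are bounded below. Every binary law which obeys the marginal model and has cell probabilities bounded below belongs to such a family: take its conditional laws as $\nu_i$. Our statements then hold for every choice of the conditional odds ratios and almost every $\beta$. Gaussian clusters, with predictable covariances bounded above and below, also satisfy $(M)$.}
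\end{remark}

The true correlation is $\overline R_i(u)=A(u)^{-1/2}\Sigma_i(u)A(u)^{-1/2}$; we do not need its diagonal to equal one. A working correlation is an $\cF_{i-1}$-measurable, symmetric positive definite matrix $\cR^*_{i-1}(u)$, smooth (possibly constant) in $u$. It defines the estimating function
$$g_n^*(b)=\sum_{i=1}^nX_i^TW_i^*(X_ib)(y_i-\mu_i(b)),\qquad W_i^*=A^{1/2}(\cR_{i-1}^*)^{-1}A^{-1/2},$$
and the symmetric matrix $H_n^*(b)=\sum_{i\le n}X_i^T(W_i^*A)(X_ib)X_i$. With $\overline R_i$ in place of $\cR_{i-1}^*$ we obtain $\overline W_i=A\Sigma_i^{-1}$, the quasi-score $\overline g_n$, and $\overline H_n$. Since $\partial\theta_i/\partial u^T=\Sigma_i^{-1}A$, we have $\overline g_n=\nabla\ell_n$, where
$$\ell_n(b)=\sum_{i\le n}\{\theta_i(X_ib)^Ty_i-\kappa_i(\theta_i(X_ib))\}$$
is the log-likelihood.

Put $G_n=I+\sum_{i\le n}X_i^TX_i$ and $\lambda_n=\lambda_{\min}(G_n)$. The errors of the working correlation, and their decreasing rearrangement, are
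$$\xi_i=\|\cR_{i-1}^*(X_i\beta)-\overline R_i(X_i\beta)\|,\qquad \xi_{(n)}=\inf\{t\ge0:\#\{i:\xi_i>t\}<n\}.$$
We use the following conditions, each understood $P_\beta$-a.s.

\medskip
\noindent$(D)$ $\lambda_n\to\infty$.

\noindent$(E)$ The matrix $\cR^*_{i-1}(u)$, its inverse and each of its derivatives are bounded uniformly in $i$ and $u$. The bounds may be random.

\noindent$(R)$ $\sum_n\xi_{(n)}^2/n<\infty$.

\medskip
\noindent Condition $(R)$ holds if $\xi_n=O(a_n)$ for a nonincreasing sequence satisfying \eqref{series}. It implies that $\xi_i\to0$ and $\xi_{(n)}^2=O(1/\log n)$. The true correlation satisfies $(E)$ with nonrandom bounds, because the derivatives of $\Sigma_i$ are polynomials in $\Sigma_i^{-1}$, the cumulants of $\nu_{i,u}$ and the derivatives of $\mu$.

We write $\|v\|_G^2=v^TGv$ for vectors and $|M|_n=\|G_n^{-1/2}MG_n^{-1/2}\|$ for matrices, where $\|\cdot\|$ is the spectral norm. By the Cauchy--Schwarz inequality, for any vectors $\rho_i$ and matrices $B_i$,
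\begin{equation}\label{cs}
\Big\|G_n^{-1/2}\sum_{i\le n}X_i^T\rho_i\Big\|^2\le\sum_{i\le n}\|\rho_i\|^2,\qquad \Big|\sum_{i\le n}X_i^TB_iX_i\Big|_n\le\max_{i\le n}\|B_i\|.
\end{equation}
Positive constants $c,C$ do not depend on $i,n,b$. In pathwise estimates they may depend on $\beta$ and on the sample path, unless we state otherwise.

\section{Strong Consistency}

\begin{theorem}\label{consistency}
Consider any feedback rule, and assume that $(D)$, $(E)$ and $(R)$ hold for almost every $\beta$. There are $\cF_n$-measurable estimators $\hb_n$ such that, for almost every $\beta$, $P_\beta$-a.s.:

(a) $g_n^*(\hb_n)=0$ for all large $n$, and any sequence of roots converging to $\beta$ eventually coincides with $\hb_n$;

(b) $\|\hb_n-\beta\|^2=O(\lambda_n^{-1}\log\log\lambda_n)$;

(c) $\overline H_n^{1/2}(\hb_n-\beta)-\overline H_n^{-1/2}\overline g_n\to0$.
\end{theorem}

\begin{theorem}\label{sharp}
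Let $a_n>0$ be nonincreasing, with $\sum a_n^2/n=\infty$. In the linear model with $p=2$, $m_i=3$ and independent standard normal errors, there are a feedback rule and nonrandom working correlation matrices such that, for every $\beta$, conditions $(D)$ and $(E)$ hold and $\xi_n\le a_n$, but the unique root of $g_n^*$ in $\bR^2$ satisfies
$$\hb_{n,2}\longrightarrow\beta_2+1\quad P_\beta\mbox{-a.s.}$$
Under the same rule, the quasi-score estimator is strongly consistent at every $\beta$.
\end{theorem}

We first prove four lemmas, which hold at a fixed $\beta$. The first two adapt the determinant and supermartingale arguments of Lai and Wei (1982). Let $h_i=\tr(X_iG_i^{-1}X_i^T)$.

\begin{lemma}\label{leverage}
We have $\sum_ih_i^{3/2}<\infty$. Under $(R)$, also $\sum_i\xi_i^2h_i<\infty$.
\end{lemma}

\noindent{\bf Proof.} For a finite set $S$ of indices, let $G_i^S=I+\sum_{j\in S,\,j\le i}X_j^TX_j\le G_i$. For $i\in S$, the inequality $1-x\le-\log x$ gives
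$$h_i\le\tr\{I-(G_i^S)^{-1}G_{i-1}^S\}\le\log\det G_i^S-\log\det G_{i-1}^S.$$
Hence $\sum_{i\in S}h_i\le p\log(1+K^2|S|)\le C\sum_{n\le|S|}n^{-1}$. The $n$-th largest $h_i$ is therefore $O(n^{-1}\log n)$, which proves the first claim. For the second, apply the bound to $S=\{i:\xi_i^2>t\}$ and integrate over $t>0$. This gives $\sum_i\xi_i^2h_i\le C\sum_n\xi_{(n)}^2/n$. $\Box$

\begin{lemma}\label{slln}
Let $\bH$ be a separable Hilbert space, with continuous $\cF_{i-1}$-measurable Hilbert norms $\|\cdot\|_i$ such that, a.s., $\|v\|_i\downarrow0$ for all $v$. Let $d_i$ be a finite linear combination, with $\cF_{i-1}$-measurable coefficients in $\bH$, of square integrable real martingale differences. If $s_i=\E(\|d_i\|_i^2|\cF_{i-1})$ is a.s. summable, then $\|\sum_{i\le n}d_i\|_n\to0$ a.s.
\end{lemma}

\noindent{\bf Proof.} Fix $N$ and $\eta>0$, and put $T_n=\|\sum_{N<i\le n}d_i\|_n^2$. Then $\E(T_n|\cF_{n-1})\le T_{n-1}+s_n$. Stop just before $\sum_{N<i\le n}s_i$ exceeds $\eta$. The stopped process $T_n+\eta-\sum_{N<i\le n}s_i$ is a nonnegative supermartingale, so
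$$P\Big(\sup_nT_n>x\Big)\le\eta/x+P\Big(\sum_{i>N}s_i>\eta\Big).$$
Since $\|\sum_{i\le N}d_i\|_n\to0$, this also bounds $P(\limsup_n\|\sum_{i\le n}d_i\|_n^2>x)$. Let $N\to\infty$ and then $\eta\to0$. $\Box$

\medskip
Below, $(g_n,W_i,H_n)$ stands for either $(g_n^*,W_i^*,H_n^*)$ or $(\overline g_n,\overline W_i,\overline H_n)$. Let $\Gamma_i(u)[v]$ be the Jacobian of $u\mapsto W_i(u)v$, and put
$$M_n(b)=\sum_{i\le n}X_i^T\Gamma_i(X_ib)[\eps_i]X_i,\qquad \cD_n(b)=-\frac{\partial g_n(b)}{\partial b^T}.$$
As in Lai (1994), we obtain uniformity in $b$ from Hilbert space valued martingales.

\begin{lemma}\label{derivative}
Under $(D)$ and $(E)$, the following hold a.s.

(i) $\sup_b\|G_n^{-1/2}M_n(b)G_n^{-1/4}\|\to0$.

(ii) For large $n$, $cG_n\le H_n\le CG_n$ and, uniformly in $b$,
$$|H_n(b)-H_n|_n+|\cD_n(b)-H_n|_n\le C\|b-\beta\|+o(1).$$
For the quasi-score, $c$ and $C$ are nonrandom and do not depend on $\beta$.

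(iii) If $(R)$ also holds, then $G_n^{-1/2}(g_n^*-\overline g_n)\to0$ and $|H_n^*-\overline H_n|_n\to0$.
\end{lemma}

\noindent{\bf Proof.} (i) Let $\bH$ be the $L_2$ Sobolev space, of an integer order greater than $p/2$, of matrix functions on $\cT$. Its norm dominates a multiple of the supremum norm. Put $\|M\|_i=\|G_i^{-1/2}M(\cdot)G_i^{-1/4}\|_\bH$. We have
$$\|G^{-1/2}MG^{-1/4}\|_F^2=\tr(M^TG^{-1}MG^{-1/2}),$$
and both $G^{-1}$ and $G^{-1/2}$ are operator decreasing. So these norms decrease, and they tend to zero by $(D)$. The $i$-th term of $M_n(b)$, and each of its derivatives, has the form $X_i^T\Gamma X_i$, with $\Gamma$ linear in $\eps_i$ and $\|\Gamma\|\le C\|\eps_i\|$. Thus $s_i\le Ch_i\,\tr(X_iG_i^{-1/2}X_i^T)\le CKh_i^{3/2}$, and Lemmas \ref{leverage} and \ref{slln} apply.

(ii) The bounds on $H_n$ follow from $(E)$, since $G_n-I\ge G_n/2$ eventually. The rest follows from (i), \eqref{cs} and the identity
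$$\cD_n(b)=H_n(b)-M_n(b)-\sum_{i\le n}X_i^T\Gamma_i(X_ib)[\mu_i(\beta)-\mu_i(b)]X_i.$$

(iii) At $X_i\beta$ we have $\|W_i^*-\overline W_i\|\le C\xi_i$. Apply Lemma \ref{slln} on $\bR^p$ with $\|v\|_i=\|G_i^{-1/2}v\|$, for which $s_i\le C\xi_i^2h_i$. The last claim follows from \eqref{cs} and $\xi_i\to0$, since any finite number of terms is negligible by $(D)$. $\Box$

\begin{lemma}\label{global}
Let $L_n(b)$ be either $\ell_n(b)$ or $-\frac12\sum_{i\le n}\|y_i-\mu_i(b)\|^2_{\widehat\Sigma_i^{-1}}$, where $\cR_{i-1}^*=A^{-1/2}\widehat\Sigma_iA^{-1/2}$ satisfies $(E)$ and $\widehat\Sigma_i$ does not depend on $b$. Assume $(D)$. Almost surely, if $b_n\to\beta$ and $\nabla L_n(b_n)=0$, then for large $n$
$$L_n(b)-L_n(b_n)\le-c\|b-b_n\|_{G_n}^2\quad\mbox{for all }b\in\overline\cT.$$
\end{lemma}

\noindent{\bf Proof.} In both cases $\nabla L_n=g_n$. Let $L_n^0$ be obtained from $L_n$ by replacing each $y_i$ with $\mu_i(b_n)$. For large $n$,
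$$L_n^0(b_n)-L_n^0(b)\ge c\sum_{i\le n}\|\mu_i(b)-\mu_i(b_n)\|^2\ge c'\|b-b_n\|_{G_n}^2.$$
This is clear for the sum of squares. For $\ell_n$, the $i$-th term on the left is a Bregman divergence of the convex conjugate of $\kappa_i$, whose Hessian $\Sigma_i^{-1}$ is bounded below on the cube $\mu(\cU)^{m_i}$.

The gradient of $L_n-L_n^0$ vanishes at $b_n$. Its Hessian is
$$M_n(b)+\sum_{i\le n}X_i^T\Gamma_i(X_ib)[\mu_i(\beta)-\mu_i(b_n)]X_i,$$
which tends to zero in $|\cdot|_n$, uniformly in $b$. Taylor's formula completes the proof. $\Box$

\medskip
Let $\tb_n$ be a measurable maximizer of $\ell_n$ on $\overline\cT$. The key step is to bound its error in each eigendirection of $G_n$ in terms of the corresponding eigenvalue only, although the feedback rule may rotate these directions.

\begin{prop}\label{spectral}
Assume $(D)$ for almost every $\beta$. Then for almost every $\beta$, $P_\beta$-a.s., for all large $n$ we have $\overline g_n(\tb_n)=0$ and
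\begin{equation}\label{eigen}
\{e^T(\tb_n-\beta)\}^2\le C\gamma^{-1}\log\log\gamma
\end{equation}
for every eigenvalue $\gamma$ of $G_n$ and every corresponding unit eigenvector $e$.
\end{prop}

\noindent{\bf Proof.} Take the nonrandom $c,C$ of Lemma \ref{derivative}(ii), put $c_0=c/2$, and let $B\subset\cT$ be a closed ball of diameter less than $c/(4C)$. Let $Q_B$ be the joint law of $\beta$ and the data when $\beta$ is uniform on $B$. By Fubini's theorem and a countable covering of $\cT$, it suffices to prove the claim $Q_B$-a.s.

Call $n$ \emph{good} if $-\nabla^2\ell_n\ge c_0G_n$ throughout $B$. This event is in $\cF_n$, and by Lemma \ref{derivative}(ii) all large $n$ are good. For good $n$, let $b_n$ be the maximizer of $\ell_n$ on $B$.

Given $\cF_n$, the density of $\beta$ is proportional to $e^{\ell_n}{\bf 1}_B$. Let $n$ be good and use the coordinates $v=(c_0G_n)^{1/2}(b-b_n)$. Along each ray from $v=0$ within $B$, the function $\ell_n+\|v\|^2/2$ is concave, with a nonpositive initial slope. Given its direction, the length of $v$ thus has the $\chi_p$ density multiplied by a nonincreasing function. Hence $c_0\|b_n-\beta\|_{G_n}^2$ is conditionally stochastically smaller than $\chi_p^2$. Summing over the events $\{\tau=n\}$, we obtain
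\begin{equation}\label{tail}
Q_B\big(\tau<\infty,\ \|b_\tau-\beta\|_{G_\tau}^2>x\big)\le2^{p/2}e^{-c_0x/4}
\end{equation}
for every stopping time $\tau$ which is good when finite.

Fix $t\ge1$ and put $\Phi_n=(G_n^{-1}+t^{-1}I)^{-1}$. These matrices increase with $n$, and satisfy $I/2\le\Phi_n\le tI$ and $\Phi_n\le G_n$. Let $\sigma_0$ be the first good time, and $\sigma_{j+1}$ the first good $n>\sigma_j$ with $\det\Phi_n>2\det\Phi_{\sigma_j}$. At most $1+p\log_2(2t)$ of these times are finite. For good $n\in[\sigma_j,\sigma_{j+1})$, the eigenvalues of $\Phi_{\sigma_j}^{-1}\Phi_n$ are at least $1$ and their product is at most $2$. So $\Phi_n\le2\Phi_{\sigma_j}\le2G_{\sigma_j}$.

Let $\tau_j$ be the first good $n\ge\sigma_j$ with $\|b_n-b_{\sigma_j}\|^2_{G_{\sigma_j}}>4x$. Suppose that the event in \eqref{tail} occurs for none of the times $\sigma_j$, $\tau_j$. By the triangle inequality and $G_{\sigma_j}\le G_{\tau_j}$, every $\tau_j$ is then infinite. A second use of the triangle inequality gives
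\begin{equation}\label{ridge}
\|b_n-\beta\|_{\Phi_n}^2\le18x\quad\mbox{for all good }n.
\end{equation}
With $t=2^k$ and $x=12c_0^{-1}\log k$, the probability that \eqref{ridge} fails is $O(k\cdot k^{-3})$. By the Borel--Cantelli lemma, it holds for all large $k$.

Given an eigenvalue $\gamma$ of $G_n$, choose $k$ with $\gamma\le2^k<2\gamma$. By $(D)$, $k$ is large when $n$ is large. The eigenvalue of $\Phi_n$ on $e$ is at least $\gamma/2$, so \eqref{eigen} holds for $b_n$. In particular $b_n\to\beta$. As $\beta$ is a.s. interior to $B$, eventually $\overline g_n(b_n)=0$, and then $b_n=\tb_n$ by Lemma \ref{global}. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{consistency}.} Put $\Delta=\tb_n-\beta$. For $\gamma$ and $e$ as in \eqref{eigen} we have $\sum_{i\le n}\|X_ie\|^2\le\gamma$. With $N=\lceil\sqrt\gamma\,\rceil$, it follows that
$$\sum_{i\le n}\|X_ie\|^4\le K^2\gamma,\qquad\sum_{i\le n}\xi_i^2\|X_ie\|^2\le K^2\xi_{(1)}^2N+\xi_{(N)}^2\gamma\le\frac{C\gamma}{\log\gamma}.$$
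Expanding $\Delta$ in the $p$ eigenvectors and using \eqref{eigen} and $(D)$, we obtain
\begin{equation}\label{three}
\|G_n^{1/4}\Delta\|\to0,\qquad\sum_{i\le n}\|X_i\Delta\|^4\to0,\qquad\sum_{i\le n}\xi_i^2\|X_i\Delta\|^2\to0.
\end{equation}
For either estimating function,
$$g_n(\tb_n)=g_n-\overline H_n\Delta+\int_0^1M_n(\beta+s\Delta)\Delta\,ds-\sum_{i\le n}X_i^T\rho_i,$$
where $\rho_i=W_i(X_i\tb_n)\{\mu_i(\tb_n)-\mu_i(\beta)\}-(\overline W_iA)(X_i\beta)X_i\Delta$ satisfies
$$\|\rho_i\|\le C(\xi_i\|X_i\Delta\|+\|X_i\Delta\|^2).$$
By Lemma \ref{derivative}(i), \eqref{cs} and \eqref{three}, the last two terms of the expansion tend to zero after multiplication by $G_n^{-1/2}$. We apply this first to $\overline g_n$, which vanishes at $\tb_n$, and then to $g_n^*$, using Lemma \ref{derivative}(iii). This gives
\begin{equation}\label{linear}
G_n^{-1/2}(\overline g_n-\overline H_n\Delta)\to0,\qquad\eta_n:=\|G_n^{-1/2}g_n^*(\tb_n)\|\to0.
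\end{equation}

By Lemma \ref{derivative}(ii), there is a ball around $\beta$ on which, for large $n$,
$$(b-b')^T\{g_n^*(b)-g_n^*(b')\}\le-c\|b-b'\|_{G_n}^2.$$
This ball contains at most one root. Moreover, $(b-\tb_n)^Tg_n^*(b)\le0$ on the boundary of the ellipsoid $\|b-\tb_n\|_{G_n}\le2\eta_n/c$. By Brouwer's theorem the ellipsoid contains a root (trivially so if $\eta_n=0$). Define $\hb_n$ as a measurably chosen root nearest to $\tb_n$, or as $\tb_n$ if there is no root. Then
\begin{equation}\label{close}
\|\hb_n-\tb_n\|_{G_n}\to0,
\end{equation}
and (a)--(c) follow from \eqref{eigen}, \eqref{linear} and \eqref{close}. $\Box$

\medskip
The next proof uses the recursion in Example 1 of Lai and Wei (1982). We drive it by an observable within-cluster contrast, so that it acts at all parameters at once.

\medskip
\noindent{\bf Proof of Theorem \ref{sharp}.} We may assume $a_i\le1/2$. Let $\cR_{i-1}^*$ have unit diagonal, the entry $a_i$ in positions $(1,2)$ and $(2,1)$, and zeros elsewhere. Then $(E)$ holds and $\xi_i=a_i$. Let all three rows of $X_i$ equal $x_i^T=(1,z_i)$. A direct calculation gives
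$$g_n^*(b)=\sum_{i\le n}\omega_ix_i\{x_i^T(\beta-b)+e_i+v_i\},\qquad\omega_i=\frac{3+a_i}{1+a_i}\in[2,3],$$
where
$$e_i=\frac{\eps_{i1}+\eps_{i2}+\eps_{i3}}3,\qquad v_i=\frac{a_i}{3+a_i}\Big(y_{i3}-\frac{y_{i1}+y_{i2}+y_{i3}}3\Big).$$
The variables $e_i,v_i$, $i\ge1$, are independent centred normal, and $v_i$ is a statistic. Let $\Omega_n=\sum_{i\le n}\omega_i$, and write $\bar t_n=\Omega_n^{-1}\sum_{i\le n}\omega_it_i$ for any sequence $(t_i)$. The feedback rule is $z_1=0$ and
$$z_i=\bar z_{i-1}+d_i,\qquad d_i=-\bar v_{i-1}{\bf 1}\{|\bar v_{i-1}|\le i^{-1/4}\}.$$
Since $|\bar z_i-\bar z_{i-1}|=\omega_i|d_i|/\Omega_i\le\frac32i^{-5/4}$, the covariates are bounded by a constant.

With $\omega_i'=\omega_i\Omega_{i-1}/\Omega_i\in[1,3]$, the updating formula for weighted covariances reads
$$\sum_{i\le n}\omega_i(z_i-\bar z_n)t_i=\sum_{i=2}^n\omega_i'd_i(t_i-\bar t_{i-1}).$$
Thus $S_n:=\sum_{i\le n}\omega_i(z_i-\bar z_n)^2=\sum_{i=2}^n\omega_i'd_i^2$. As $-d_i\bar v_{i-1}=d_i^2$, we obtain
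\begin{equation}\label{slope}
\hb_{n,2}-\beta_2=1+\frac1{S_n}\sum_{i=2}^n\omega_i'd_iv_i+\frac1{S_n}\sum_{i\le n}\omega_i(z_i-\bar z_n)e_i.
\end{equation}

The variance of $\bar v_i$ lies between $ca_i^2/i$ and $C/i$. So the truncation is eventually inactive, and $\sum_i\E\bar v_i^2=\infty$. A centred normal vector $Y$ with covariance $V$ satisfies
$$\E e^{-\|Y\|^2}=\det(I+2V)^{-1/2}\le(1+2\,\tr V)^{-1/2}.$$
Therefore $\sum_i\bar v_i^2=\infty$ and $S_n\to\infty$ a.s. The matrix $\sum_{i\le n}\omega_ix_ix_i^T\le G_n$ has determinant $\Omega_nS_n$ and trace $O(\Omega_n)$, which proves $(D)$.

The second term in \eqref{slope} tends to zero by the martingale strong law. For the third we use the theorem of Lai et al. (1979): least squares is strongly consistent if the design is nonrandom with $\lambda_{\min}\to\infty$, and the errors are independent and centred, with bounded variances. Given $(v_i)$, the third term is the slope error in such a regression, with regressors $\sqrt{\omega_i}x_i$ and errors $\sqrt{\omega_i}e_i$, so it tends to zero. The same theorem with equal weights gives the consistency of the quasi-score estimator. $\Box$

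\begin{remark}\label{null}{\rm
If $a_n\to0$, this GEE is an asymptotic quasi-score. Indeed, its covariance and the expectation of $\cD_n$ have the form $\sum_{i\le n}c_i\E x_ix_i^T$ with $c_i\to3$, and $c_i=3$ for the quasi-score.

The null set in Theorem \ref{consistency} cannot be removed. Take $a_i=0$ and, as Lai and Wei do, drive the rule by $\bar e_{i-1}$, computed at one chosen parameter. The same calculation shows that the quasi-score estimator is inconsistent at that parameter.}
\end{remark}

\section{Optimal Estimating Equations}

Let $\widehat H_n=H_n^*(\hb_n)$ and $\widehat V_n=\sum_{i\le n}\widehat u_i\widehat u_i^T$, where $\widehat u_i$ is the $i$-th term of $g_n^*(\hb_n)$. Let $J_n$ be either $\widehat H_n$ or the inverse sandwich matrix $\widehat H_n\widehat V_n^{-1}\widehat H_n$; we put $J_n=I$ if this is singular or undefined. Define
$$Z_n=J_n^{1/2}(\hb_n-\beta),\qquad\cE_n=\{b\in\bR^p:\|b-\hb_n\|_{J_n}^2\le\chi^2_{p,1-\alpha}\}.$$
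For a probability density $w$ on $\cT$, let $P_w$ be the joint law of $\beta\sim w$ and the data. Thus
$$P_w(\beta\in\cE_n)=\int P_\beta(\beta\in\cE_n)w(\beta)\,d\beta.$$

\begin{theorem}\label{optimal}
Assume the hypotheses of Theorem \ref{consistency}. Let $w$ be any probability density on $\cT$, and let $\tau_k\to\infty$ be finite stopping times, for instance $\tau_k=k$.

(a) $P_w$-a.s., the conditional law of $Z_n$ given $\cF_n$ converges in total variation to $N(0,I)$.

(b) Under $P_w$, $Z_{\tau_k}$ converges in law to $N(0,I)$, and $P_w(\beta\in\cE_{\tau_k})\to1-\alpha$.

(c) If $C_k$ are any $\cF_{\tau_k}$-measurable regions with $\liminf_kP_w(\beta\in C_k)\ge1-\alpha$, then
$$\liminf_k\E_w\frac{{\rm vol}(C_k)}{{\rm vol}(\cE_{\tau_k})}\ge1.$$

(d) Suppose that $G_{\tau_{k+1}}\ge(1+\delta)G_{\tau_k}$ for a constant $\delta>0$. Then for almost every $\beta$, $P_\beta$-a.s., the empirical distribution of $Z_{\tau_1},\ldots,Z_{\tau_k}$ converges weakly to $N(0,I)$. In particular,
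$$k^{-1}\#\{j\le k:\beta\in\cE_{\tau_j}\}\to1-\alpha.$$
\end{theorem}

\begin{remark}{\rm
The regions in (c) need not come from estimating equations, and may use knowledge of $\nu_i$ and of the feedback rule. We do not claim that $P_\beta(\beta\in\cE_n)$ converges pointwise. Where it does, its limit is $1-\alpha$ almost everywhere, because $w$ is arbitrary in (b).}
\end{remark}

\noindent{\bf Proof of Theorem \ref{optimal}.} We first show that
\begin{equation}\label{sandwich}
|J_n-\overline H_n|_n\to0\quad\mbox{a.s.}
\end{equation}
Lemma \ref{derivative} gives $|\widehat H_n-\overline H_n|_n\to0$, so it remains to treat $\widehat V_n$. Let $\overline u_i$ be the $i$-th term of $\overline g_n$. Apply Lemma \ref{slln} with the norms $\|G_i^{-1/2}MG_i^{-1/2}\|_F$ to the conditionally centred versions of $\overline u_i\overline u_i^T$ and $\|\eps_i\|^2X_i^TX_i$. In both cases $s_i\le Ch_i^2$, and we obtain
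$$\Big|\sum_{i\le n}\overline u_i\overline u_i^T-\overline H_n\Big|_n\to0,\qquad\sum_{i\le n}(1+\|\eps_i\|^2)\,\tr(X_iG_n^{-1}X_i^T)=O(1).$$
Next, $\widehat u_i-\overline u_i=X_i^T\rho_i$, with $\|\rho_i\|\le C(\xi_i+\|\hb_n-\beta\|)(1+\|\eps_i\|)$. Since $\xi_i\to0$, $\hb_n\to\beta$ and $G_n^{-1}\to0$, we have $\sum_{i\le n}\|G_n^{-1/2}(\widehat u_i-\overline u_i)\|^2\to0$. By the Cauchy--Schwarz inequality $|\widehat V_n-\overline H_n|_n\to0$, which proves \eqref{sandwich}.

(a) Let $Q$ denote $P_w$ for the uniform density. Under $Q$, the conditional density of $Z_n$ is proportional to
$$f_n(z)=\exp\{\ell_n(b)-\ell_n(\tb_n)\}{\bf 1}\{b\in\cT\},\qquad b=\hb_n-J_n^{-1/2}z.$$
Taylor's formula at $\tb_n$, Lemma \ref{derivative}(ii), \eqref{close} and \eqref{sandwich} give $f_n(z)\to e^{-\|z\|^2/2}$ for all $z$. By Lemma \ref{global}, $f_n(z)\le Ce^{-c\|z\|^2}$ for large $n$. Dominated convergence proves (a) for $Q$, together with the convergence of conditional moments.

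For general $w$ we have $P_w\ll Q$. Put $w_n=\E_Q(w(\beta)|\cF_n)$. Since $\beta=\lim\tb_n$ a.s., the martingale convergence theorem gives $w_n\to w(\beta)$, which is positive $P_w$-a.s. For $n\ge N$, the total variation distance between the conditional laws of $\beta$ under $P_w$ and under $Q$ is at most
$$w_n^{-1}\big\{\E_Q(|w(\beta)-w_N|\,|\,\cF_n)+|w_n-w_N|\big\}.$$
This tends to $2|w(\beta)-w_N|/w(\beta)$ as $n\to\infty$. Now let $N\to\infty$.

(b) On $\{\tau_k=n\}$, conditioning on $\cF_{\tau_k}$ is the same as conditioning on $\cF_n$. So (b) follows from (a) by bounded convergence.

(c) Let $\psi(v)$ be the $N(0,I)$ probability of the centred ball whose volume is $v$ times that of $\{\|z\|^2\le\chi^2_{p,1-\alpha}\}$. No set of this volume has a larger probability. Since the normal density decreases with the radius, $\psi$ is concave and strictly increasing, with $\psi(1)=1-\alpha$. If $v_k$ is the ratio of volumes in (c), then (a) and Jensen's inequality give
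$$P_w(\beta\in C_k)\le\E_w\psi(v_k)+o(1)\le\psi(\E_wv_k)+o(1).$$

(d) We work under $Q$, and write $k$ in place of $\tau_k$ in subscripts. Let $\Lambda_k\in\cF_k$ be the event that $c_1G_k\le J_k\le C_1G_k$ and $\E(\|Z_k\|\,|\,\cF_k)\le2\sqrt p$. For suitable nonrandom $c_1,C_1$, it occurs for all large $k$, by \eqref{sandwich} and the proof of (a). For a bounded Lipschitz function $f$, put
$$U_k={\bf 1}_{\Lambda_k}\{f(Z_k)-\E(f(Z_k)|\cF_k)\}.$$
For $j<k$, let $U_j'$ be obtained from $U_j$ by replacing $\beta$ with $\hb_k$ in the first term $f(Z_j)$. Then $U_j'$ is $\cF_k$-measurable, so $\E U_j'U_k=0$. On $\Lambda_k$,
$$|U_j-U_j'|\le C{\bf 1}_{\Lambda_j}\|\hb_k-\beta\|_{J_j}\le C'(1+\delta)^{-(k-j)/2}\|Z_k\|,$$
with nonrandom constants. Hence $\E U_jU_k$ decays geometrically in $k-j$, and $\E(\sum_{j\le k}U_j)^2=O(k)$. Chebyshev's inequality along the squares and the boundedness of $U_j$ give $k^{-1}\sum_{j\le k}U_j\to0$ a.s. By (a), $k^{-1}\sum_{j\le k}f(Z_j)$ tends to the normal expectation of $f$. We conclude by taking a countable convergence determining family of functions $f$ and applying Fubini's theorem. $\Box$

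\medskip
The proof of Theorem \ref{consistency} used the unknown likelihood to select a root. We now construct an estimator which uses only the data and satisfies $(R)$ under every feedback rule.

For $k\ge1$ and each cluster size, partition the space of covariate matrices into cubes of side $2^{-k}$. Call such a cube \emph{full} at time $i$ if it contains at least $4^k$ of $X_1,\ldots,X_{i-1}$. Let $k_i$ be the largest $k$ for which the cube containing $X_i$ is full. Let $\widehat\Sigma_i$ be $2^{-k_i}I$ plus the empirical covariance matrix of the first $4^{k_i}$ responses in that cube. If there is no such $k$, put $k_i=0$ and $\widehat\Sigma_i=I$.

\begin{corollary}\label{feasible}
Assume that, for almost every $\beta$, condition $(D)$ holds and ${\rm Cov}_\beta(y_i|\cF_{i-1})$ is a fixed H\"older continuous function of $X_i$, for each cluster size. The function and its exponent need not be known. Then all conclusions of Theorems \ref{consistency} and \ref{optimal} hold for $\cR_{i-1}^*=A^{-1/2}\widehat\Sigma_iA^{-1/2}$ and
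$$\hb_n\in\arg\min_{b\in\overline\cT}\sum_{i\le n}(y_i-\mu_i(b))^T\widehat\Sigma_i^{-1}(y_i-\mu_i(b)).$$
\end{corollary}

\noindent{\bf Proof.} Only $O(2^{kmp})$ cubes of side $2^{-k}$ can be visited. If $k_i<k$, then $i$ is one of the first $4^k$ visits to such a cube. Therefore
\begin{equation}\label{count}
\#\{i:k_i<k\}\le C2^{k(mp+2)}.
\end{equation}
For a given cube, sum the conditionally centred entries of $y_j$ and $y_jy_j^T$ over its first $4^k$ visits. The visits are predictable, so by Rosenthal's martingale inequality these sums have $q$-th moments $O(2^{kq})$, for $q\ge2$. They exceed $2^{3k/2}$ in absolute value with probability $O(2^{-kq/2})$. Take $q>2mp$. By the Borel--Cantelli lemma, for large $k$ and every full cube, the first two empirical moments are within $O(2^{-k/2})$ of the averaged conditional moments.

By H\"older continuity, $\|\widehat\Sigma_i-\Sigma_i(X_i\beta)\|\le C2^{-\eta k_i}$ for some $\eta>0$; the finitely many indices with small $k_i$ are absorbed in $C$. With \eqref{count}, this gives $(E)$ and $\xi_{(n)}=O(n^{-\eta/(mp+2)})$, hence $(R)$. By Lemma \ref{global}, the consistent root is eventually the unique global minimizer. $\Box$

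\medskip
Our last result shows that the sandwich variance is no substitute for optimality. Suppose that $\nu_i$ and $\cR_{i-1}^*(\cdot)$ are fixed functions of $X_i$, as with working independence or a fixed exchangeable correlation. Consider the nonrandom design which cycles through a finite list of covariate matrices of joint rank $p$. Let $u^*$ and $\overline u$ be the contributions of one cycle to $g_n^*$ and $\overline g_n$, and let $H^*$ and $\overline H$ be its contributions to $H_n^*$ and $\overline H_n$. The asymptotic covariances of the two estimators are
$$\Xi^*(\beta)=(H^*)^{-1}{\rm Cov}(u^*)(H^*)^{-1},\qquad\overline\Xi(\beta)=\overline H^{-1}.$$

\begin{theorem}\label{invalid}
Suppose that $\Xi^*\ne\overline\Xi$ at some point of $\cT$. There are a ball $B$ around this point, nonrandom sample sizes $n_k\to\infty$, and a feedback rule using only the listed matrices and the zero matrix, such that:

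(a) $(D)$ holds, $\lambda_{\max}(G_n)/\lambda_n$ is bounded, and the GEE estimator $\hb_n$ is strongly consistent at every $\beta$;

(b) for almost every $\beta\in B$, $\|Z_{n_k}\|\to\infty$ $P_\beta$-a.s., and so $P_\beta(\beta\in\cE_{n_k})\to0$.
\end{theorem}

\noindent{\bf Proof.} We apply the classical device of sampling to a foregone conclusion (Anscombe, 1954) to the contrast of Hausman (1978).

In the cyclic design, the cycles are independent and identically distributed, and $G_n/n$ has a positive definite limit. Lemma \ref{derivative}(ii), the law of large numbers and Brouwer's theorem give consistent roots of $g_n^*$ and $\overline g_n$ at every $\beta$. By Lemma \ref{global}, the latter is eventually $\tb_n$. As before, let $\hb_n$ be the root of $g_n^*$ nearest to $\tb_n$. After $j$ cycles, Lemma \ref{derivative}(ii) and the law of the iterated logarithm give
$$\hb_n-\tb_n=\frac1j\sum_{l\le j}\zeta_l+o\big(\sqrt{\log\log j/j}\big),$$
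where the $\zeta_l$ are independent copies of $(H^*)^{-1}u^*-\overline H^{-1}\overline u$. Since $\E u^*\overline u^T=H^*$, their covariance is $\Xi^*-\overline\Xi$. By continuity it is nonzero on a closed ball $B$, which we take as small as in the proof of Proposition \ref{spectral}. By the law of the iterated logarithm again, $\limsup_n\|\hb_n-\tb_n\|_{G_n}=\infty$ a.s. for $\beta\in B$.

We use the good times and the restricted maximizers $b_n$ from that proof. Let $\tau_0=0$, and let $\tau_k$ be the first good $n>\tau_{k-1}$ with $\|\hb_n-b_n\|_{G_n}\ge2k$. These stopping times are $Q_B$-a.s. finite, since eventually $b_n=\tb_n$. By \eqref{tail} with $x=k^2$ and the Borel--Cantelli lemma, $\|\hb_{\tau_k}-\beta\|_{G_{\tau_k}}\ge k$ for all large $k$. By the law of large numbers, $J_n/n$ has a positive definite limit. Hence $\|Z_{\tau_k}\|\to\infty$ $Q_B$-a.s.

Put $n_0=0$ and choose $n_k>n_{k-1}$ with $Q_B(\tau_k>n_k-n_{k-1})\le2^{-k}$. The feedback rule runs the cyclic design until that design reaches $\tau_k$. It then assigns the zero matrix until the total sample size is at least $n_k$, and resumes the cycle. Clusters with zero covariates change none of $g_n^*$, $\tb_n$, $G_n$ and $J_n$, which proves (a). At most $n_{k-1}$ such clusters are used before $\tau_k$ is reached. So, $Q_B$-a.s. and for all large $k$, the statistic at sample size $n_k$ equals $Z_{\tau_k}$ of the cyclic design. Fubini's theorem gives (b). $\Box$

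\begin{thebibliography}{99}

\bibitem{an} Anscombe, F. J. (1954). Fixed-sample-size analysis of sequential observations. \emph{Biometrics} 10, 89--100.

\bibitem{bds} Balan, R. M., Dumitrescu, L. and Schiopu-Kratina, I. (2010). Asymptotically optimal estimating equation with strongly consistent solutions for longitudinal data. \emph{Math. Methods Statist.} 19, 93--120.

\bibitem{chy} Chen, K., Hu, I. and Ying, Z. (1999). Strong consistency of maximum quasi-likelihood estimators in generalized linear models with fixed and adaptive designs. \emph{Ann. Statist.} 27, 1155--1163.

\bibitem{dnj} Du, K., Nair, Y. and Janson, L. (2025). Bernstein--von Mises for adaptively collected data. arXiv:2511.06639.

\bibitem{ds17} Dumitrescu, L. and Schiopu-Kratina, I. (2017). Strong consistency and optimality for generalized estimating equations with stochastic covariates. arXiv:1711.04990.

\bibitem{ds20} Dumitrescu, L. and Schiopu-Kratina, I. (2020). Asymptotic results with estimating equations for time-evolving clustered data. arXiv:2011.14017.

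\bibitem{fl} Fitzmaurice, G. M. and Laird, N. M. (1993). A likelihood-based method for analysing longitudinal binary responses. \emph{Biometrika} 80, 141--151.

\bibitem{ha} Hausman, J. A. (1978). Specification tests in econometrics. \emph{Econometrica} 46, 1251--1271.

\bibitem{he} Heyde, C. C. (1997). \emph{Quasi-Likelihood and Its Application}. Springer, New York.

\bibitem{hu} Hu, I. (1998). On sequential designs in nonlinear problems. \emph{Biometrika} 85, 496--503.

\bibitem{la} Lai, T. L. (1994). Asymptotic properties of nonlinear least squares estimates in stochastic regression models. \emph{Ann. Statist.} 22, 1917--1930.

\bibitem{lrw} Lai, T. L., Robbins, H. and Wei, C. Z. (1979). Strong consistency of least squares estimates in multiple regression II. \emph{J. Multivariate Anal.} 9, 343--361.

\bibitem{lw} Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10, 154--166.

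\bibitem{lz} Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73, 13--22.

\bibitem{pa} Pepe, M. S. and Anderson, G. L. (1994). A cautionary note on inference for marginal regression models with longitudinal data and general correlated response data. \emph{Comm. Statist. Simulation Comput.} 23, 939--951.

\bibitem{sh} Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K. and Bibaut, A. (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.

\bibitem{st} Sternby, J. (1977). On consistency for the method of least squares using martingale theory. \emph{IEEE Trans. Automat. Control} 22, 346--352.

\bibitem{wo} Woodroofe, M. (1989). Very weak expansions for sequentially designed experiments: linear models. \emph{Ann. Statist.} 17, 1087--1102.

\bibitem{xy} Xie, M. and Yang, Y. (2003). Asymptotics for generalized estimating equations with large cluster sizes. \emph{Ann. Statist.} 31, 310--347.

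\bibitem{zps} Zhao, L. P., Prentice, R. L. and Self, S. G. (1992). Multivariate mean parameter estimation by using a partly exponential model. \emph{J. Roy. Statist. Soc. Ser. B} 54, 805--811.

\end{thebibliography}

\end{document}
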